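# The Horizon of Bayesian Learning of Causal DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the standard Bayesian posterior over directed acyclic graphs (DAGs) cannot follow a long causal chain. Consider a linear Gaussian DAG on $n$ nodes in which a v-structure identifies the direction of a chain of $L$ strong edges. The PC and IDA methods learn it from $O(\log n)$ observations. For the BGe score with the usual sparsity prior and bounded indegree, we establish a phase transition at $N=L^2$ observations, up to logarithmic factors. Above the transition, the posterior recovers the chain. Below it, the expected fraction of reversed edges is at least about one quarter, and it is about one half if a constant fraction of the variables are irrelevant. Under the uniform prior the transition moves to $N=n^2L^2$. The cause is that chance correlations act on edge directions like a random field. We also show that small candidate parent sets cannot cover the posterior when $N$ is much smaller than $n^2$. Yet candidates selected on held-out data restore recovery of chains of every length from polylogarithmically many observations.

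## 1 Introduction

Averaging over DAGs is a principled way to infer causal effects when the structure is unknown, and much work has gone into making it scale [1, 2, 3]. Viinikka, Hyttinen, Pensar, and Koivisto [4] sample DAGs on about a hundred nodes by giving each node a few candidate parents, and they turn the samples into posteriors of linear effects. In their experiments this approach is more accurate than IDA [5], most clearly at small sample sizes. Throughout this line of work the exact posterior is the ideal, and approximations are judged by how close they come to it.

Whether the ideal itself is reliable with many variables and few observations is less understood. PC and IDA have high-dimensional guarantees under faithfulness conditions [5, 6, 7]. Bayesian guarantees are available for a known node order [8, 9], for equal error variances [10], and for posteriors over equivalence classes [11]. They all concern regimes in which every false edge is suppressed.

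The priors in common use are weaker, and it is well known from regression that weak penalties admit false positives [12]. One might expect the cost to be some faint extra edges around a correct causal graph. We show that the faint edges destroy the directions of the strong ones. Unlike failures caused by hidden confounding [13], this happens in a correctly specified model. We answer three questions.

**Q1** *When does the posterior lose an identifiable direction?* Let $\gamma$ be the prior weight of an edge. We show that direction is lost along chains longer than the *horizon* $\sqrt N/(\gamma n)$, up to logarithmic factors, whenever the chain or a set of irrelevant variables makes up a constant fraction of the nodes (Theorem 4). The edge weights may be random, and any well-conditioned Gaussian network may be attached to either end.

**Q2** *Is the horizon sharp?* Yes. A shorter chain below a v-structure is recovered exactly (Theorem 8). Table 1 summarizes the thresholds.

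**Q3** *Should candidate parents be chosen to cover the posterior?* This is the objective proposed in [4]. We show that it is unattainable in high dimensions, whatever the data (Proposition 10). Moreover, a restricted posterior can be right where the exact one is wrong (Corollary 11).

**Table 1.** Orienting the chain of the DAG $G_L$ of Section 2.2, which has $n$ nodes, from $N$ observations. The symbol $\ll$ hides a power of $\log n$.

| Method | Recovers the chain | Reverses a constant fraction |
|---|---|---|
| PC, IDA | $N\ge C\log n$ | |
| Exact posterior, fair prior | $N\gg L^2$ | $1\ll N\ll L^2$ |
| Exact posterior, uniform prior | $N\gg n^2L^2$ | $n^2\ll N\ll n^2L^2$ |
| Fair prior, $K$ held-out candidates | $N\gg K^2$ | |

The proof of Theorem 4 adapts an idea from statistical physics. Imry and Ma [14] argued, and Aizenman and Wehr [15] proved, that a weak random field removes the influence of boundary conditions in low dimensions. Here the v-structure is the boundary condition, and sampling noise supplies the field. The fix in Corollary 11 is an instance of sample splitting, familiar from variable selection [16].

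## 2 Preliminaries

### 2.1 Scores and priors

Let $V$ be a set of $n$ nodes, and let $X$ be an $N\times n$ data matrix with columns $X_i$ and mean row $\bar x$. The posterior of a DAG $G$ is

$$p(G\mid X)\propto\pi(G):=\prod_i\pi_i(\mathrm{pa}(i)),\qquad \pi_i(S):=r_{|S|}\,\ell_i(S).$$

Except in Proposition 10, we fix an indegree bound $d\ge2$. We assume that $r_k\asymp\gamma^k$ for $k\le d$ and $r_k=0$ for $k>d$, where $n^{-2}\le\gamma\le1$. The *fair* prior $r_k=1/\binom{n-1}{k}$, used in [1, 4], has $\gamma=1/n$. The *uniform* prior has $\gamma=1$.

The likelihood factor is the BGe score [17, 18] with prior mean zero, scale matrix $\tau I$, and $n+\alpha$ degrees of freedom, for fixed $\tau,\alpha,\alpha_\mu>0$. Thus $\ell_i(S)=\ell(S\cup i)/\ell(S)$, where for $|Y|=k$,

$$\ell(Y)=\Big(\frac{\alpha_\mu}{N+\alpha_\mu}\Big)^{k/2}\frac{\Gamma_k(\frac{N+\alpha+k}2)}{\pi^{kN/2}\,\Gamma_k(\frac{\alpha+k}2)}\,\frac{\tau^{k(\alpha+k)/2}}{|R_{YY}|^{(N+\alpha+k)/2}},\qquad R:=\tau I+X^{\mathsf T}X-\frac{N^2\,\bar x\bar x^{\mathsf T}}{N+\alpha_\mu}.\tag{1}$$

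Put $\lambda(x):=\Gamma(\frac x2+1)/\Gamma(\frac{x+1}2)$, which lies between $\sqrt{x/2}$ and $\sqrt{(x+1)/2}$. For $|S|=k$, formula (1) gives

$$\frac{\ell_i(S\cup j)}{\ell_i(S)}=\frac{\tau\,\lambda(N+\alpha+k)}{\lambda(\alpha+k)\sqrt{R_{ii|S}R_{jj|S}}}\,\big(1-\hat\rho_{ij|S}^2\big)^{-(N+\alpha+k+2)/2}.\tag{2}$$

Here $R_{ii|S}$ is a Schur complement and $\hat\rho_{ij|S}$ is the partial correlation computed from $R$. We call $w_{ij}(S):=\pi_i(S\cup j)/\pi_i(S)$ the *weight* of the edge $j\to i$. We write

$$\Lambda:=\log n,\qquad \mu:=\gamma/\sqrt N,\qquad \varepsilon:=n\mu .$$

A typical false edge has weight of order $\mu$, and the horizon is $1/\varepsilon$.

### 2.2 Networks with a chain

The rows of $X$ are independent draws from $\mathcal N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. We write $f$ for true densities and $\rho_{ij|S}$ for true partial correlations.

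The network *contains a chain of length* $L$ if the following hold.

- The node set is a disjoint union $V_-\cup\{1,\dots,L\}\cup V_+$, and $x_{V_-},x_1,\dots,x_L,x_{V_+}$ is a Markov chain.
- The variables $x_1,\dots,x_L$ have unit variance.
- The correlations $\theta_t$ of $x_t$ and $x_{t+1}$ are drawn independently from one distribution on $\{\theta:\theta_0\le|\theta|\le1-\theta_0\}$, where $\theta_0>0$ is fixed. A point mass is allowed.

The laws of $x_{V_-}$ given $x_1$ and of $x_{V_+}$ given $x_L$ are fixed but otherwise arbitrary. A node is *isolated* if its variable is independent of all the others. We place such nodes in $V_-$.

Our running example is the DAG $G_L$, consisting of

$$u\to1\leftarrow u',\qquad 1\to2\to\dots\to L,$$

and $n-L-2$ isolated nodes, where $L\geq 3$. All variances are one, and both edges into node 1 have coefficient $1/2$. No other DAG is Markov equivalent to $G_L$. The causal effect of $x_t$ on $x_{t+1}$ is therefore identifiable, and it equals $\theta_t$.

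Constants $C,c>0$ may change from line to line. They depend on the fixed quantities above, but never on the exponent $A$ that appears in the theorems. We take $A$ large and fixed, assume $N\ge\Lambda^A$, and let $n\to\infty$. An event holds *whp* if it fails with probability $O(\Lambda^{-10})$. All estimates are uniform in the $\theta_t$, which we hold fixed until Section 3.5.

### 2.3 Local estimates

Put $\Delta:=(X^{\mathsf T}X-N\Sigma)/\sqrt N$. Let $\mathcal E$ be the event that all entries of $\Delta$ and $\sqrt N\bar x$ are at most $C\sqrt\Lambda$ in absolute value. By Bernstein's inequality we can choose $C$ so that $\Pr(\mathcal E)\ge1-n^{-20}$.

Fix an integer $g\asymp\Lambda$ with $(1-\theta_0)^g\le n^{-100}$. Give chain node $t$ position $t$, the nodes of $V_-$ position $0$, and those of $V_+$ position $L+1$. Two distinct nodes are *distant* if their positions differ by more than $g$ or one of them is isolated. An edge is distant if its endpoints are.

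**Lemma 1.**
*(a) If $s<t$ are chain nodes and $S$ avoids $[s,t]$, then $c\,\theta_0^{t-s}\le|\rho_{st|S}|\le(1-\theta_0)^{t-s}$.*
*(b) Given any set of variables, the multiple correlation of $x_i$ with any variables distant from $i$ is $O(n^{-100})$.*
*(c) On $\mathcal E$, if $N\le n^4$, then deleting from $S$ any nodes distant from $i$ changes $\log f(X_i\mid X_S)$ by $O(n^{-90})$.*

*Proof.* Conditioning on variables outside $[s,t]$ only increases the diagonal of the precision matrix of $(x_s,x_t)$, and this diagonal stays at most $\kappa$. This gives (a). The Markov property survives conditioning, and conditioning on a node of $[s,t]$ makes the two sides independent. Hence (b) follows from (a). In (c), the residual variance changes by $O(n^{-100})$, and so does the coefficient vector in Euclidean norm. The claim follows since $\|X\|_F^2=O(n^5)$. ∎

**Lemma 2.** *There are conditional probability densities $\varphi_{i,S}(X_i\mid X_S)$ such that, on $\mathcal E$ and for $|S|\le d$,*

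$$c\,N^{-1}\mu^{|S|}f(X_i\mid X_S)\;\le\;\pi_i(S)\;\le\;\Lambda^C N^{-1}\mu^{|S|}\varphi_{i,S}.$$

*If $|\rho_{ij|S}|$ exceeds a fixed positive constant, then also $\pi_i(S)\le e^{-cN}\varphi_{i,S\cup j}$.*

*Proof.* Let $\hat f$ be the maximized likelihood of the regression of $X_i$ on $X_S$, with an intercept and a free variance. Stirling's formula in (1) gives $\ell_i(S)\asymp N^{-1-|S|/2}\hat f$ on $\mathcal E$, for $|S|\le d+1$. The lower bound follows from $\hat f\ge f(X_i\mid X_S)$.

Let $\varphi_{i,S}$ be the average of the regression likelihood over a cube of side $C\sqrt{\Lambda/N}$ centered at the $|S|+2$ population parameters. On $\mathcal E$, the cube contains the ball of radius $N^{-1/2}$ around the maximizer, and on this ball the likelihood is at least $c\hat f$. Hence $\hat f\le\Lambda^C\varphi_{i,S}$. For the last claim, (2) gives $\ell_i(S)\le e^{-cN}\ell_i(S\cup j)$. ∎

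Let $a_{i,S}$ be the vector for which $a_{i,S}^{\mathsf T}x$ is the standardized population residual of $x_i$ given $x_S$. For distant $i,j$ and $|S|<d$, put

$$\zeta_{ij|S}:=a_{i,S}^{\mathsf T}\,\Delta\,a_{j,S},\qquad W_{ij}:=\max_S w_{ij}(S).$$

These statistics $\zeta$ have variance $1+O(n^{-100})$, because

$$\mathrm{Cov}(a^{\mathsf T}\Delta b,\;a'^{\mathsf T}\Delta b')=(a^{\mathsf T}\Sigma a')(b^{\mathsf T}\Sigma b')+(a^{\mathsf T}\Sigma b')(b^{\mathsf T}\Sigma a').\tag{3}$$

**Lemma 3.** *Let $N\le n^4$ and let $i,j$ be distant.*
*(a) On $\mathcal E$, we have $w_{ij}(S)=(1+o(1))\,c_{ij}(S)\,\mu\exp(\zeta_{ij|S}^2/2)$. The factor $c_{ij}(S)\asymp1$ depends on $i,j,S$ only through $|S|$ and the two population residual variances.*
*(b) Any family of sets $S$ contains at most $\Lambda^C$ nonrandom representatives such that, on $\mathcal E$, each $\zeta^2_{ij|S}$ in the family is within $O(1)$ of that of a representative.*
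*(c) If two such statistics $\zeta,\zeta'$ have covariance $\varrho$, then for $0\le z,s\le C\sqrt\Lambda$,*

$$\Pr(|\zeta|\ge s)\le Ce^{-s^2/2},\qquad \Pr(\zeta'\ge z,\ |\zeta-\varrho\zeta'|\ge s)\le Ce^{-(z^2+s^2)/2}.$$

*(d) We have $\mathbb E[W_{ij};\mathcal E]\le\Lambda^C\mu$.*

*Proof.* (a) On $\mathcal E$ we have $R/N=\Sigma+\Delta/\sqrt N+O(\Lambda/N)$ entrywise. Expanding the Schur complement gives $\sqrt N\hat\rho_{ij|S}=\zeta_{ij|S}+O(\Lambda/\sqrt N)$. Now use (2).

(b) Link nodes $k$ and $l$ if $|\Sigma_{kl}|>\Lambda^{-2}$. Since $\sum_l\Sigma_{kl}^2\le\kappa^2$, each node has $O(\Lambda^4)$ links. Let $S^i$ be the part of $S$ connected to $i$ by links within $S\cup i$. There are at most $\Lambda^C$ possible sets $S^i$, and $\|a_{i,S}-a_{i,S^i}\|_1=O(\Lambda^{-2})$. Take one representative for each pair $(S^i,S^j)$ that occurs.

(c) The variable $Y=z\zeta'\pm s(\zeta-\varrho\zeta')$ is a normalized sum of independent centered subexponential terms. Hence $\log\mathbb Ee^Y\le\frac12\mathrm{Var}\,Y+O(\Lambda^{3/2}/\sqrt N)$. Also $\mathrm{Var}\,Y\le z^2+s^2+o(1)$, so Markov's inequality gives the second bound. The first is the same argument with $Y=\pm s\zeta$.

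(d) Integrate the first tail bound up to $C\sqrt\Lambda$, and sum over the representatives. ∎

Finally, we need some terms for a linear order of the nodes. For a chain node $t$, let $F_t$ consist of the nearest preceding chain node on each side of $t$, provided that it lies within distance 6. We call these the *forced parents* of $t$. If a set $S$ of predecessors misses a forced parent, then the last bound of Lemma 2 applies, by Lemma 1(a).

If $s\in F_t$ and $|s-t|\ge2$, then $\{s,t\}$ is a *chord* owned by $t$. Node $t$ is *regular* if $F_t$ is a single neighbor. It is a *peak* if both neighbors precede it, and a *valley* if no neighbor does. Every irregular node is a peak, a valley, or the owner of a chord. Peaks and valleys alternate, and the two neighbors of a peak form a chord.

## 3 Loss of direction along long chains

Define the expected fraction of reversed chain edges as

$$\mathrm{Rev}:=\mathbb E\,\frac1{L-1}\sum_{t=1}^{L-1}p(t+1\to t\mid X).$$

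**Theorem 4.** *Let the network contain a chain of length $L$, and suppose that $N\ge\Lambda^A$ and $n\mu\le\Lambda^{-A}$.*
*(a) If $L^2\mu\ge\Lambda^A$, then $\mathrm{Rev}\ge\frac14-C/A-o(1)$.*
*(b) If there are $m$ isolated nodes and $Lm\mu\ge\Lambda^A$, then $|\mathrm{Rev}-\frac12|\le C/A+o(1)$.*

In a DAG that contains $t+1\to t$, the causal effect of $x_t$ on $x_{t+1}$ is exactly zero. The theorem therefore bounds from below the average posterior mass placed at zero by effects whose true size, in $G_L$, is at least $\theta_0$.

### 3.1 Outline

By chance, some variable may correlate with the residual of $x_t$ given $x_{t+1}$. This looks like a v-structure at $t$ and favors the backward direction. Other accidents favor the forward direction. Along a long chain, the imbalance outweighs the cost of disagreeing with the true v-structure.

To make this rigorous, we cut the chain near both ends. The cuts change the log partition function, suitably normalized, by a polylogarithmic amount (Lemma 5). Planting one more chance correlation is almost undetectable (Lemma 6), so it has the same average effect with and without the cuts. This effect measures the posterior probability of a direction (Lemma 7). With the cuts in place, the two directions are symmetric.

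Throughout the section we assume the hypotheses of Theorem 4. They imply $n^{-2}\le\mu\le n^{-1}$, $N\le n^4$, and $L\ge\Lambda^A$.

### 3.2 Cutting the chain

Put $h:=\lceil\Lambda^2\rceil$. Let $U\subseteq[2g+1,L-2g]$ be an interval of $h$ chain nodes, or the union of two separated such intervals. Let $\mathcal Z:=\sum_G\pi(G)$, and let $\mathcal Z'$ be the corresponding sum over DAGs on $V\setminus U$, with the same local scores. Let $b(G)$ count the nodes $t\in U$ whose parent set is neither $\{t-1\}$ nor $\{t+1\}$.

**Lemma 5.** *Put $\mathcal Y:=(\mu/N)^{|U|}f(X_U\mid X_{V\setminus U})\,\mathcal Z'$. Then whp*

$$e^{-C\Lambda^2}\mathcal Y\;\le\;\mathcal Z\;\le\;\sum_G\varepsilon^{-b(G)/3}\pi(G)\;\le\;\Lambda^{C\Lambda^2}\mathcal Y .$$

*Proof.* We work on $\mathcal E$. Given an order, let $P_t$ consist of the nearest predecessor of $t$ on each side, provided that it lies within distance $g$. By Lemma 1(c) and the Markov property, conditioning on all predecessors may be replaced by conditioning on $P_t$, at a relative error of $O(n^{-90})$.

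For the lower bound, take any DAG on $V\setminus U$. Append the nodes of $U$ from left to right, with parent sets $P_t$. At most $2g$ of them get two parents, and the others get one. Lemma 2 and the chain rule give the claim.

For the upper bound, fix a topological order for each DAG $G$, and write $S_i$ for its parent sets. Let $U^+$ consist of the nodes within distance $g$ of $U$. Define $P'_t$ like $P_t$, but with the nodes of $U$ removed. Form a DAG $G'$ on $V\setminus U$ by giving each $t\in U^+\setminus U$ the parents $P'_t$, and each $i\notin U^+$ the parents $S_i\setminus U$.

Apply the chain rule in this order to both $f(X)$ and $f(X_{V\setminus U})$. The factors outside $U^+$ agree up to the error in Lemma 1(c). Hence

$$\prod_{t\in U^+}f(X_t\mid X_{P_t})\le2f(X_U\mid X_{V\setminus U})\prod_{t\in U^+\setminus U}f(X_t\mid X_{P'_t}).$$

By Lemma 2, each of the $O(g)$ factors in the last product is at most $n^C\pi_t(P'_t)$.

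For each pair $(S,P)$ that can occur at $t$, let $F\subseteq P$ be the forced parents and put

$$\beta_t(S,P):=\frac{N\,\pi_t(S)}{\mu^{|F|}\,\varepsilon^{[S\ne F]}\,f(X_t\mid X_P)}.$$

Up to a factor of two, we may replace $f(X_t\mid X_P)$ by $f(X_t\mid X_{S\cup P})$. Any conditional density of $X_t$ given $X_{S\cup P}$, divided by the latter, has expectation one. So Lemma 2 bounds $\mathbb E[\beta_t;\mathcal E]$ by $\Lambda^C\mu^{|S\setminus F|}\varepsilon^{-[S\neq F]}$ if $S\supseteq F$, and by $e^{-cN}$ otherwise. There are $O(g^2)$ sets $P$. Summing over $S$ and applying Markov's inequality, we find that whp $\sum_{S,P}\beta_t(S,P)\le\Lambda^C$ for all $t\in U^+$.

Suppose that the nodes of $U^+$ own $\chi$ chords, and that $e$ of these nodes have $S_t\ne F_t$. Then

$$\sum_{t\in U^+}|F_t|\ge|U^+|+\chi-2,\qquad b(G)\le3\chi+e+C.$$

Since $\mu\le\varepsilon$, the estimates combine to give

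$$\varepsilon^{-b(G)/3}\pi(G)\le n^{Cg}\Big(\frac\mu N\Big)^{|U|}f(X_U\mid X_{V\setminus U})\,\pi(G')\prod_{t\in U^+}\beta_t(S_t,P_t)\prod_{i\notin U^+}\prod_{k\in S_i\cap U}W_{ik}.$$

The DAG $G$ is determined by $G'$, the sets $S_t$ for $t\in U^+$, and the sets $S_i\cap U$ for $i\notin U^+$. We may therefore sum over these freely. The last product sums to at most $\exp\sum_{i,k}W_{ik}$, which is at most 2 whp by Lemma 3(d). ∎

We draw two conclusions. First, whp

$$|\Phi|\le\Lambda^4,\qquad\text{where }\ \Phi:=\log\mathcal Z-\log\mathcal Z'-\log f(X_U\mid X_{V\setminus U}).\tag{4}$$

Second, since $\varepsilon\le\Lambda^{-A}$, Jensen's inequality shows that whp the posterior mean of $b(G)$ is at most $Ch/A$. Let $\delta_t$ be the posterior probability that $\mathrm{pa}(t)$ is neither $\{t-1\}$ nor $\{t+1\}$. Covering all but $O(h)$ chain nodes by disjoint intervals gives

$$\frac1L\sum_t\mathbb E\,\delta_t\le C/A+o(1).\tag{5}$$

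### 3.3 Planting a chance correlation

From now on, $U$ is the union of $[2g+1,2g+h]$ and its image under the reflection $t\mapsto L+1-t$. Let $I^+$ be the interval between the two parts, and let $I$ consist of the nodes of $I^+$ at distance more than $3g$ from $U$. In case (a) of the theorem put $J:=I$. In case (b) let $J$ be the set of isolated nodes. Let $\Pi$ be the set of pairs $(t,j)\in I\times J$ whose positions differ by more than $4g$.

For $t\in I$, put $B_t:=[t-g,t+g]$. Let $\mathcal H_t\subset\mathbb R^N$ be the orthogonal complement of the all-ones vector and the columns $X_k$ with $g<|k-t|\le3g$. Let $\mathcal F_t$ be the σ-field generated by

- the columns outside $B_t$,
- the components in $\mathcal H_t^\perp$ of the columns in $B_t$, and
- the inner products among the columns in $B_t$.

Given the other columns, the block $X_{B_t}$ is a linear combination of $X_{t\pm(g+1)}$ plus a matrix with independent, identically distributed, centered Gaussian rows. Thus, given $\mathcal F_t$, the projection of the block on $\mathcal H_t$ is uniformly rotated.

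For $(t,j)\in\Pi$ and $S\subseteq B_t$, let $\eta_S$ be $\sqrt{\dim\mathcal H_t}$ times the cosine between the projections of $Xa_{t,S}$ and $X_j$ on $\mathcal H_t$. It is independent of $\mathcal F_t$ and distributed as a scaled coordinate of a uniform point on a sphere. On $[-C\sqrt\Lambda,C\sqrt\Lambda]$, its density is $1+o(1)$ times the standard normal density.

On $\mathcal E$, both $Xa_{t,S}$ and $X_j$ have inner product $O(\sqrt{N\Lambda})$ with each of the $4g+1$ vectors spanning $\mathcal H_t^\perp$. The Gram matrix of these vectors has eigenvalues at least $cN$. The components removed by the projection thus have squared norm $O(\Lambda^2)$, and

$$\eta_S=\zeta_{tj|S}+O(\Lambda^2/\sqrt N).\tag{6}$$

Fix a sign $\sigma=\pm1$ and write $S^*:=\{t+\sigma\}$. Define $z\asymp\sqrt\Lambda$ and an event $\Omega_{tj}^\sigma$ by

$$c_{tj}(S^*)\,\mu\,e^{z^2/2}=1/A,\qquad \Omega^\sigma_{tj}:=\{z\le\eta_{S^*}\le z+1/\Lambda\}.$$

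This event is independent of $\mathcal F_t$ and has probability of order $A\mu/\Lambda$. In particular, $\mathcal E$ still holds whp given it. Let $\Pr^\sigma$ denote the following experiment: draw $(t,j)$ uniformly from $\Pi$, and then draw $X$ conditioned on $\Omega^\sigma_{tj}$.

**Lemma 6.** *The law of $X$ under $\Pr^\sigma$ is within total variation distance $\Lambda^{-10}$ of its true law.*

*Proof.* The likelihood ratio is $\Psi:=|\Pi|^{-1}\sum_{(t,j)}\mathbf 1[\Omega^\sigma_{tj}]/\Pr(\Omega^\sigma_{tj})$, so it suffices to bound its variance.

Fix $(t,j)$, and consider a pair $(t',j')$ with $|t-t'|>4g$. If $j'\notin B_t$, then $\Omega^\sigma_{t'j'}$ is $\mathcal F_t$-measurable, so the two events are independent. The same holds, with the roles exchanged, if $j\notin B_{t'}$.

This leaves $O(gn)$ possibly dependent pairs $(t',j')$. By (3), for all but $O(g^2)$ of them the two statistics $\zeta$ have covariance $O(n^{-100})$. For these pairs, (6) and Lemma 3(c) bound the joint probability by $\Lambda^C\mu^2$. For the exceptions we use the bound $\Pr(\Omega^\sigma_{tj})$. Therefore

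$$\mathrm{Var}\,\Psi\le\Lambda^C(n+1/\mu)/|\Pi|\le\Lambda^{C-A}.\qquad∎$$

### 3.4 The response of the posterior

Let $\mathcal G_t$ be the set of DAGs in which no distant edge touches $[t-2g,t+2g]$. Let $\mathcal Z_t$ and $\mathcal Z'_t$ be the sums $\mathcal Z$ and $\mathcal Z'$ restricted in this way.

In such a DAG, if a node and its parents meet $B_t$, then they all lie in $[t-3g,t+3g]$. Hence $\pi(G)$ is $\mathcal F_t$-measurable for $G\in\mathcal G_t$. We can thus write

$$\Phi=\Phi_t+D-D',\qquad D:=\log(\mathcal Z/\mathcal Z_t)\ge0,\qquad D':=\log(\mathcal Z'/\mathcal Z'_t)\ge0,$$

where $\Phi_t$ is $\mathcal F_t$-measurable. Write $\bar D:=\min(D,\Lambda^4)$ and $\bar D':=\min(D',\Lambda^4)$. Let $q^\sigma_{tj}$ be the posterior probability that $\mathrm{pa}(t)=\{t+\sigma\}$ and $j$ is not a descendant of $t$.

**Lemma 7.** *Under the true law, whp $D,D'\le1/\Lambda$. Given $\Omega^\sigma_{tj}$, whp $D,D'\le C\Lambda$, and*

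$$A\,\mathbb E[\bar D\mid\Omega^\sigma_{tj}]=\mathbb E\,q^\sigma_{tj}+O(1/A+\mathbb E\,\delta_t)+o(1).$$

*The expectations on the right are under the true law.*

*Proof.* Every DAG arises from a unique $G_0\in\mathcal G_t$ by adding distant edges that touch $[t-2g,t+2g]$. Call these edges *optional*. Both $D$ and $D'$ are at most the sum of $W$ over the optional edges. On $\mathcal E$ this sum has expectation at most $\Lambda^C\varepsilon$, which proves the first claim. It follows that the posterior conditioned on $\mathcal G_t$, denoted $p_t$, is whp within $1/\Lambda$ of the full posterior.

*The aligned weights.* Now condition on $\Omega^\sigma_{tj}$, and put $\zeta^*:=\zeta_{tj|S^*}$. Consider an optional edge between $k\in[t-2g,t+2g]$ and $l$, with conditioning set $S$. By (3),

$$\varrho:=\mathrm{Cov}(\zeta_{kl|S},\zeta^*)=\mathrm{corr}(a_{k,S}^{\mathsf T}x,\,a_{t,S^*}^{\mathsf T}x)\;\mathrm{corr}(a_{l,S}^{\mathsf T}x,\,x_j)+O(n^{-100}).$$

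Call $(k,l,S)$ *aligned* if $|\varrho|>1-c_1$, for a small constant $c_1$.

Since $\Sigma$ is well conditioned, standardized linear forms with correlation near $\pm1$ have nearly the same coefficients up to sign. Alignment therefore forces $l=j$. It also forces $k$ to be one of $t$ and $t+\sigma$, with the other one in $S$. The case $t\in S$ is impossible, because $a_{k,S}^{\mathsf T}x$ would then be uncorrelated with $x_t$, whereas $a_{t,S^*}^{\mathsf T}x$ has correlation at least $c$ with $x_t$. So an aligned triple has $k=t$, $l=j$, and $t+\sigma\in S$.

*The other weights are negligible.* Let $\Xi$ be the sum, over the optional edges, of the largest weight with a nonaligned conditioning set.

If $k$ is distant from $t$ or $l$ is distant from $j$, then $\varrho=O(n^{-100})$. Lemma 3(c) then bounds the conditional tail of $\zeta_{kl|S}$ on $\mathcal E$ by $\Lambda^Ce^{-s^2/2}$. As in Lemma 3(d), these edges contribute at most $\Lambda^C\varepsilon$ in expectation.

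The remaining $O(g^2)$ edges have at most $\Lambda^C$ nonaligned representatives. By Lemma 3(c), whp each satisfies $|\zeta-\varrho\zeta^*|\le\Lambda^{1/4}$. Then $|\zeta|\le(1-c_1/2)z$, and the weight is at most $n^{-c}$. Thus whp $\Xi\le1/\Lambda$.

*Summing over the optional edges.* When adding edges to $G_0$, add the edge between $t$ and $j$ first, if it is present. For $t\to j$ the conditioning set then lacks $t+\sigma$, so it is not aligned. The edge $j\to t$ keeps $G_0$ acyclic exactly when $j$ is not a descendant of $t$. Let $q(S)$ be the probability under $p_t$ that this is so and that $\mathrm{pa}(t)=S$. Then

$$\log(1+\Theta)\le D\le\log(1+\Theta)+\Xi,\qquad \Theta:=\sum_{S\text{ aligned}}q(S)\,w_{tj}(S).\tag{7}$$

The analogous bounds hold for $D'$. Since $\Theta\le n^C$ on $\mathcal E$, whp $D,D'\le C\Lambda$.

By (6) and the choice of $z$, we have $w_{tj}(S^*)=(1+o(1))/A$. For any other aligned $S\subseteq B_t$, write

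$$\eta_S=y\,\eta_{S^*}+\sqrt{1-y^2}\,\xi .$$

Here $y$ is the cosine between the two projected residuals. It is $\mathcal F_t$-measurable, and $|y|\ge1/2$ on $\mathcal E$. The variable $\xi$ is a second scaled spherical coordinate. Given $\mathcal F_t$ and $\eta_{S^*}$, its density is at most $C$ times the standard normal density.

For a standard normal $\xi$, the expectation of $e^{\eta_S^2/2}$ equals $e^{\eta_{S^*}^2/2}/|y|$. Hence, given $\mathcal F_t$ and $\Omega^\sigma_{tj}$, the expectation of $w_{tj}(S)$ on $\mathcal E$ is at most $C/A$.

The numbers $q(S)$ are $\mathcal F_t$-measurable, so the conditioning does not change their law. Those with $S\ne S^*$ have total expectation at most $\mathbb E\,\delta_t+o(1)$. The claim now follows from (7) and $\log(1+q/A)=q/A+O(1/A^2)$. ∎

### 3.5 Proof of Theorem 4

Let $\psi$ truncate its argument to $[-3\Lambda^4,3\Lambda^4]$. By (4) and Lemma 7, whp $|\Phi_t|\le2\Lambda^4$. This remains true under $\Pr^\sigma$, because $\Phi_t$ is $\mathcal F_t$-measurable. Averaging over $(t,j)\in\Pi$, we get

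$$\mathbb E^\sigma\psi(\Phi)=\mathbb E\,\psi(\Phi_t)+\mathbb E^\sigma\bar D-\mathbb E^\sigma\bar D'+o(1).$$

By Lemma 6, the left side is $\mathbb E\,\psi(\Phi)+o(1)$. Thus $\mathbb E^\sigma\bar D-\mathbb E^\sigma\bar D'$ is the same for both signs, up to $o(1)$.

Now average over the correlations $\theta_t$ as well. The variable $D'$ and the events $\Omega^\sigma_{tj}$ do not involve the columns in $U$. Removing $U$ leaves three parts, with a single nonzero canonical correlation, of size $O(n^{-100})$, across each cut. Making the parts independent therefore changes the law of the data by $O(n^{-90})$ in total variation. This is negligible even after conditioning on $\Omega^\sigma_{tj}$.

The resulting law is invariant under reflecting $I^+$ together with its correlations. The scores do not depend on node labels, and the reflection preserves $\Pi$ and exchanges the two signs. Hence $\mathbb E^+\bar D'=\mathbb E^-\bar D'+o(1)$, and consequently $\mathbb E^+\bar D=\mathbb E^-\bar D+o(1)$.

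Let $\bar q^\sigma$ be the average of $\mathbb E\,q^\sigma_{tj}$ over $\Pi$. The first coordinate of a uniform pair in $\Pi$ is asymptotically uniform on the chain. So Lemma 7 and (5) give

$$|\bar q^+-\bar q^-|\le C/A+o(1),\qquad\text{and also}\qquad \mathrm{Rev}\ge\bar q^+-o(1).$$

In case (a), $\Pi$ is closed under exchanging $t$ and $j$, and two nodes cannot be descendants of each other. By (5), $\bar q^++\bar q^-\ge\frac12-C/A-o(1)$. This proves (a).

In case (b), deleting an edge preserves acyclicity, so the posterior probability that the isolated node $j$ has any parent is at most $\sum_iW_{ji}$. This is $o(1)$ whp. Thus $\bar q^++\bar q^-\ge1-C/A-o(1)$. Since $\mathrm{Rev}\le1-\bar q^-+o(1)$, part (b) follows. ∎

## 4 Recovery of short chains

We state the converse for a posterior restricted to candidate parents, meaning that $\mathrm{pa}(i)\subseteq C_i$ for every $i$. Taking $C_i=V\setminus i$ gives the exact posterior. Let $T:=\{u,u',1,\dots,L\}$.

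**Theorem 8.** *Let the data come from $G_L$. Let the candidate sets be independent of $X$, contain the true parents, and permit at most $M$ edges with an endpoint in $T$. Suppose that $N\ge\Lambda^A$, $n\mu\le1$, and $M\mu\le\Lambda^{-A}$. Then the posterior probability that the edges touching $T$ are exactly those of $G_L$ tends to one in probability.*

*Proof.* We work on $\mathcal E$. Note that $L\le M$.

*Step 1: the isolated nodes.* For an isolated $j$, let $\xi_j$ be the sum of $\pi_j(S)/\pi_j(\emptyset)$ over the permitted sets $S$ that meet $T$. Lemma 2 gives $\sum_j\mathbb E[\xi_j;\mathcal E]\le\Lambda^CM\mu$.

Let $\mathcal Z_0$ be the total weight of the permitted DAGs on $V\setminus T$. Emptying the parent sets just described shows that the total weight of all permitted DAGs is at most

$$\mathcal Z_0\prod_j(1+\xi_j)\sum_{(S_i)}\prod_{i\in T}\pi_i(S_i).$$

The sum runs over permitted parent sets of the nodes in $T$ that are acyclic within $T$. The desired event has weight $\mathcal Z_0\pi^*$, where $\pi^*$ is the term with the true parent sets. It suffices to show that the other terms sum to $o(\pi^*)$.

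*Step 2: forced parents.* For each term, fix a topological order of $T$, and regard the isolated nodes as preceding $T$. Extend the sets $F_i$ by making the earlier node of each of the following pairs a forced parent of the later one:

- the pairs $\{u,1\}$ and $\{u',1\}$;
- the chord $\{u,u'\}$, if node 1 precedes $u$ or $u'$;
- the chord $\{u,2\}$, if $u$, $u'$, and 2 all precede node 1.

Missing a forced parent still makes the last bound of Lemma 2 applicable. Indeed, $|\rho_{u1|S}|\ge c$ for every $S$, as in Lemma 1(a). If $1\notin S$, then $|\rho_{u2|S}|=|\rho_{u1|S}\,\rho_{12|S}|\ge c$. If $1\in S$, then $\rho_{uu'|S}=-1/3$.

Declare $u,u',1,2$ irregular. A *run* is a maximal interval of irregular nodes, and the first run includes $u$ and $u'$. A run is *entered* from one side if the adjacent outside node precedes its neighbor in the run. Each peak yields a chord owned within its own run. So a run that owns $\chi$ chords has at most $3\chi+C$ nodes.

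*Step 3: comparing one term with $\pi^*$.* For neighboring chain nodes $s,t$, define

$$\nu_t:=\frac{\pi_t(\emptyset)}{f(X_t)},\qquad \omega_{st}:=\frac{\pi_t(\{s\})}{\nu_t\,f(X_t\mid X_s)}.$$

By (1), $\omega_{st}=\omega_{ts}$. Lemma 2 gives $\nu_t\ge c/N$, $\nu_t\omega_{st}\ge c\mu/N$, and $\mathbb E[N\nu_t;\mathcal E]\le\Lambda^C$. Thus whp $N\nu_1\le\Lambda^C$ and $\max_tN\nu_t\le L\Lambda^C$. On this event,

$$\pi^*\ge\Lambda^{-C}N^{-2}\mu^2f(X_T)\prod_{t=1}^L\nu_t\prod_{t=1}^{L-1}\omega_{t,t+1}.$$

Assign to each regular node $t$, with $F_t=\{s\}$, the factor $\nu_t\omega_{st}$. If $S_t=F_t$, this factor cancels $\pi_t(S_t)$ exactly, leaving $f(X_t\mid X_s)$.

The remaining factors $\omega$ belong to edges that lie inside a run or enter one. Match these edges to distinct endpoints in the run. This is possible unless the run is entered from both sides. In that case one edge is left over, and we bound its factor from below by $\mu/(L\Lambda^C)$.

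Apply the upper bounds of Lemma 2 at every node that was not cancelled. We obtain

$$\frac{\prod_{i\in T}\pi_i(S_i)}{\pi^*}\le Q\prod_{\text{runs}}\Lambda^C(\Lambda^C\mu)^{\chi}L^{[\text{entered from both sides}]}\prod_{i:\,S_i\ne F_i}\Lambda^Ce_i.\tag{8}$$

Here $e_i=\mu^{|S_i\setminus F_i|}$ if $S_i\supset F_i$, and $e_i=e^{-cN}$ otherwise. The factor $Q$ is a product of conditional densities along the order, divided by $f(X_T)$, so $\mathbb EQ=1$. By Markov's inequality, it remains to show that the nonrandom factors in (8) sum to $o(1)$.

*Step 4: summing.* Fix the pattern $(F_i)$. Summed over the permitted parent sets, the last product in (8) is at most $1+\Lambda^CM\mu+e^{-cN}$. The term 1 corresponds to $S_i=F_i$ for all $i$. So the wrong terms that have the true pattern contribute $o(1)$.

A pattern is determined by its runs. A run with $\chi$ chords has at most $L$ positions and $C^{\chi+1}$ shapes. Call a run other than the first a *source*, a *passage*, or a *sink* if it is entered from zero, one, or two sides, respectively. We use three facts.

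1. A passage owns a chord, because a run without chords, other than the first, is a single valley. If the first run owns no chord, then it agrees with the true pattern and is not entered.
2. A sink owns at least three chords. It has one more peak than valleys, and hence at most $3\chi-1$ nodes. If $\chi\le2$, its two flanking nodes are within distance 6. The later of them would then own a chord, although it is regular.
3. Sinks and sources alternate. They are equal in number, except that there is one extra source if the first run is entered.

Put $x:=\Lambda^CL\mu\le\Lambda^{C-A}$. Summed over positions and shapes, a passage contributes at most $x$. A sink together with one source contributes at most $x^3$. A first run with a chord, together with the possible extra source, contributes at most $x$. Hence all the wrong patterns contribute at most

$$\Lambda^C\Big(\frac{1+x}{(1-x)(1-x^3)}-1\Big)=o(1).\qquad∎$$

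**Corollary 9.** *Let the data come from $G_L$, with $N\ge\Lambda^A$ and $\varepsilon\le\Lambda^{-A}$. If $L\varepsilon\le\frac12\Lambda^{-A}$, then the exact posterior recovers the chain. If $L\varepsilon\ge3\Lambda^A$, then $\mathrm{Rev}\ge\frac14-C/A-o(1)$.*

*Proof.* For the first claim, take $M=2n(L+2)$ in Theorem 8; the constant factor is absorbed by using the exponent $A-1$. For the second, either $L$ or the number of isolated nodes is at least $n/3$, so Theorem 4 applies. ∎

For comparison, PC recovers $G_L$ from $O(\log n)$ observations for every $L$, using a small constant threshold on the partial correlations. By Lemma 1(a) and Step 2, it removes no true edge, and it finds the middle node of each noncollider triple in the separating set. Every nonadjacent pair is separated by at most one node, and $u,u'$ are separated by the empty set. Meek's first rule [19] then orients the whole chain, and IDA estimates each $\theta_t$ by a correctly specified regression.

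## 5 Selection of candidate parents

The *coverage* of candidate sets $(C_i)$ is the posterior probability that $\mathrm{pa}(i)\subseteq C_i$ for all $i$ [4]. The next bound uses the model of [4]: the fair prior with no indegree bound, $\alpha=2$, and $\tau=1/2$.

**Proposition 10.** *For any standardized data set, all candidate sets of size at most $K<n$ have coverage at most*

$$\exp\Big(-\frac{(n-K-1)^2}{8n\sqrt N}\Big).$$

*Proof.* We have $R_{ii|S}\le N+\frac12$. For $|S|=k$, formula (2) gives

$$w_{ij}(S)\ge\frac{k+1}{n}\cdot\frac{\sqrt{N+2}}{2\sqrt{k+3}\,(N+\frac12)}\ge w_0:=\frac1{2\sqrt3\,n\sqrt N}.$$

Take a covered DAG and a topological order of it. The node in place $K+1+s$ has at least $s$ predecessors that are not its candidates, and it may add any one of them as a parent. These choices can be made independently for different nodes. Deleting the noncandidate edges recovers the original DAG, so no DAG is produced twice. Hence the reciprocal of the coverage is at least $\prod_{s=1}^{n-K-1}(1+sw_0)$. Finally, $\log(1+x)\ge0.87x$ for $0\le x\le1/(2\sqrt3)$. ∎

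For example, with $n=1000$, $K=15$, and $N=100$, even optimal candidates have coverage below $10^{-5}$. Low coverage does not prevent correct causal inference. The *Top* rule of [4] selects for node $i$ the $K$ nodes $j$ with the largest $\pi_i(\{j\})$.

**Corollary 11.** *Let the data come from $G_L$, with any $L\le n-2$, and use the fair prior. Select $K\ge4\kappa^2/\theta_0^2$ candidates per node by Top on $N$ observations, and compute the restricted posterior on $N$ others. If $N\ge K^2\Lambda^{2A}$, then the conclusion of Theorem 8 holds.*

*Proof.* Suppose that $\mathcal E$ holds for the first sample. By (2), a true parent of $i$ outranks every node whose absolute correlation with $i$ is below $\theta_0/2$. There are at most $4\kappa^2/\theta_0^2$ other nodes, so the candidates contain the true parents. Apply Theorem 8 with $M=Kn$, for which $M\mu=K/\sqrt N$. ∎

## 6 Concluding remarks

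The standard posterior propagates causal direction along a chain only up to a horizon, which we have located up to logarithmic factors. Under the fair prior, a single chain on $n$ variables needs about $n^2$ observations, while PC needs $O(\log n)$. This is a property of the exact posterior, so better sampling cannot remove it. For the DAGs $G_L$ it can be removed by held-out candidate parents, or by lowering the prior edge weight to $n^{-2}$.

The results have limits. They are asymptotic, the logarithmic factors are large, and we have run no experiments to see at what sizes the effect becomes visible. Theorem 4 assumes bounded indegree and $n\mu\le\Lambda^{-A}$, so it says nothing about the uniform prior with fewer than about $n^2$ observations. Theorem 8 concerns the DAGs $G_L$ only.

Two questions seem most natural. Can the constant $1/4$ be raised to $1/2$ when there are no isolated nodes? And does the horizon persist when the candidates are selected on the same data, as is current practice? We expect that it does, because such a selection keeps exactly the strongest chance correlations.

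## References

[1] N. Friedman and D. Koller. Being Bayesian about network structure. *Machine Learning*, 50:95–125, 2003.

[2] J. Kuipers and G. Moffa. Partition MCMC for inference on acyclic digraphs. *JASA*, 112:282–299, 2017.

[3] J. Kuipers, P. Suter, and G. Moffa. Efficient sampling and structure learning of Bayesian networks. arXiv:1803.07859.

[4] J. Viinikka, A. Hyttinen, J. Pensar, and M. Koivisto. Towards scalable Bayesian learning of causal DAGs. *NeurIPS*, 2020.

[5] M. Maathuis, M. Kalisch, and P. Bühlmann. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 37:3133–3164, 2009.

[6] M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 8:613–636, 2007.

[7] C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41:436–463, 2013.

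[8] X. Cao, K. Khare, and M. Ghosh. Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. *Annals of Statistics*, 47, 2019.

[9] K. Lee, J. Lee, and L. Lin. Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. *Annals of Statistics*, 47, 2019.

[10] H. Chang, J. Cai, and Q. Zhou. Order-based structure learning without score equivalence. arXiv:2202.05150.

[11] Q. Zhou and H. Chang. Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Annals of Statistics*, 51, 2023.

[12] J. Chen and Z. Chen. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 95:759–771, 2008.

[13] D. Ghosh, S. Renooij, and A. V. Kononova. How does Bayesian causal discovery fail? Characterising structural consequences in linear Gaussian networks under latent confounding. arXiv:2607.09449.

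[14] Y. Imry and S. Ma. Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters*, 35:1399–1401, 1975.

[15] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130:489–528, 1990.

[16] L. Wasserman and K. Roeder. High-dimensional variable selection. *Annals of Statistics*, 37:2178–2201, 2009.

[17] D. Geiger and D. Heckerman. Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Annals of Statistics*, 30:1412–1440, 2002.

[18] J. Kuipers, G. Moffa, and D. Heckerman. Addendum on the scoring of Gaussian directed acyclic graphical models. *Annals of Statistics*, 42:1689–1691, 2014.

[19] C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.
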